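\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\val}{\operatorname{val}}

\title{Preemptive Investment with Many Ranked Firms:\\ Entry Order and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two firms with ordered revenue streams, Steg reduces the construction of equilibria with preemptive investment to a constrained stopping problem of the stronger firm. This paper gives lower bounds for extensions to arbitrarily many firms. We study market entry on fine decision grids in two classes of models. In one, demand is deterministic and nondecreasing, and the firms differ only in their sunk costs. In the other, demand is a geometric Brownian motion and the firms have ranked profit coefficients. In both classes it is PSPACE-hard to determine who invests first, or when, and every pattern of efficiency ranks can occur among the first entrants of a sufficiently large market. The examples have these properties in every subgame perfect equilibrium. In the deterministic class, the date of the first investment can also move back and forth more than $2^n$ times as the cost of the weakest of $O(n^2)$ firms increases.
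\end{abstract}

\section{Introduction}

When early investment secures a temporary monopoly, rivalry advances the date of investment until some firm no longer gains from moving first \citep{FT85}. With two firms, this logic is compatible with very general uncertainty. \cite{Steg16} assumes only that investment harms the opponent and that one firm gains more from investing than the other. In his equilibrium the weaker firm sets a deadline, and the stronger firm solves a stopping problem subject to it. If that problem has solutions, they determine a subgame perfect equilibrium (Theorem 3.4 there). Under a semicontinuity condition it is simply a monopolist's problem with a deadline (Proposition 3.5 there).

Both revenue orders make sense for any number of firms. One may therefore hope that a market with $N$ ranked firms can be solved by a manageable sequence of stopping problems. Three questions test that hope:
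\begin{itemize}
\item What does the ranking imply about the order of the first investments?
\item Can the first investment be found by solving few one-firm problems?
\item Does its date respond in a simple way to the cost of the weakest firms?
\end{itemize}

For identical firms the outlook is good. \cite{ASD14} characterize the equilibrium outcome of a deterministic game with $N$ firms, which is unique up to a permutation of the firms. \cite{BHK09} find an ``accordion effect'' under Brownian demand: if one entry is delayed, the preceding one becomes more attractive and occurs earlier. \cite{CO26} construct mixed equilibria of symmetric games in which the first mover takes all. For unequal firms, \cite{Riordan92} obtains entry in the order of efficiency in a duopoly. The work closest to ours is that of \cite{ASD12}, who show that the efficient one of three firms need not enter first; \cite{Shibata16} finds such a reversal under Brownian demand. These reversals leave open whether a more elaborate but still tractable solution exists.

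We answer the three questions for two classes of market entry models that satisfy the revenue orders. In class D, demand is a deterministic, nondecreasing step function, and the firms differ only in their sunk costs. In class G, demand is a geometric Brownian motion, sunk costs are equal, and the firms have ranked profit coefficients. To avoid postulating the outcome of a tie among many firms, we let the firms move in turn on a fine grid. The following results hold for all sufficiently fine grids, all orders of moves and all subgame perfect equilibria, including mixed ones.

First, in either class, the efficiency ranks of the first $n$ entrants can follow any given permutation in a market with $O(n^2)$ firms, while the most efficient firms all wait (Theorem \ref{thm:order}). Second, in either class it is PSPACE-hard to determine who invests first, or when (Theorem \ref{thm:hard}). Third, in class D the date of the first investment can oscillate $2^{n+1}-2$ times as a function of the cost of the weakest firms, again with $O(n^2)$ firms (Theorem \ref{thm:osc}). For pure strategies and deterministic orders of moves in class D, it is even PSPACE-hard to distinguish immediate investment from no investment before a given distant date (Theorem \ref{thm:gap}). These are worst-case results, and their parameters span many orders of magnitude.

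The proofs start from two known effects. An entrant's identity matters because it determines who is left to compete, as in \cite{ASD12}, and successive entry dates move in opposite directions, as in \cite{BHK09}. We show that together they can make a market play a two-person zero-sum game whose moves are the identities of the entrants. That game can encode quantified subset sum, a problem whose hardness is due to \cite{Travers06}; see also \cite{FJ15}. PSPACE-hardness is known for sequential scheduling and routing games \citep{PST12,Ismaili18} and for timed games on graphs \citep{FIS20}. There the players choose among machines, routes or edges. Here each firm only chooses a date, and its profit flow depends on its rivals only through their number.

Section \ref{sec:model} sets up the game. Section \ref{sec:eql} determines its equilibrium outcomes for a family of markets, and Section \ref{sec:app} derives the lower bounds. Section \ref{sec:conc} discusses their scope. Appendix \ref{app:tech} contains two technical tools and Appendix \ref{app:proof} the proofs.

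\section{The model}\label{sec:model}

Each firm $i\in\{1,\dots,N\}$ can enter a market once, at a sunk cost $I^i$. Until then it is an \emph{outsider} and earns nothing. Afterwards it earns the flow $x_tD^i_n$ while $n$ firms are in the market, where $(x_t)$ is a positive demand process. The discount rate is $r=0.08$. Entry harms the incumbents, and firms with lower indices are more efficient:
\begin{equation}\label{orders}
D^i_1\geq\dots\geq D^i_N\geq0,\qquad D^1_n\geq\dots\geq D^N_n,\qquad 0<I^1\leq\dots\leq I^N.
\end{equation}
For $N=2$, this gives the revenue streams $\pi^{0i}=\pi^{Fi}=0$, $\pi^{Li}_t=e^{-rt}(x_tD^i_1-rI^i)$ and $\pi^{Bi}_t=e^{-rt}(x_tD^i_2-rI^i)$, which satisfy all orders assumed by \cite{Steg16}. We consider two classes of markets.
\begin{description}
\item[Class D.] Demand is a deterministic, nondecreasing step function with finitely many steps, and $D^i_n=D_n$ for all $i$.
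\item[Class G.] Demand satisfies $dx_t=\mu x_t\,dt+\sigma x_t\,dB_t$ for a Brownian motion $(B_t)$, with $\mu=0.02$ and $\sigma=0.2$, and $I^i=1$ for all $i$.\footnote{The values of $r$, $\mu$ and $\sigma$ are those of Figure 3 in \cite{Steg16}.}
\end{description}
In computational statements all data are rational and written in binary. A date $t$ is represented by its discount factor $e^{-rt}$.

\subsection{The entry game}

Fix a positive integer $H$. In class D, decisions are taken at the dates with $e^{-rt}\in\{1,(H-1)/H,\dots,1/H\}$. In class G, they are taken at time $0$ and whenever demand reaches a point of the grid $\{x_0(1+1/H)^j\mid j\in\mathbb Z\}$ other than the one visited last.

At a decision date the outsiders are asked, one after another, whether they want to enter. Call this a \emph{round}. If a firm accepts, it enters and a new round begins at the same date. If all decline, play proceeds to the next decision date. The order of asking is announced at the beginning of each round. It is chosen by a \emph{polling rule}, which may be random and may depend on earlier play. All actions are observed.\footnote{Fine grids and consecutive moves at one instant are familiar from \cite{SS89}. Uniformly random polling corresponds to breaking ties by a fair lottery.}

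\subsection{Payoffs and equilibrium}

A change of variable puts the payoffs of both classes into the same form. In class D, define the \emph{state} $Y_t=\int_t^\infty e^{-rs}x_s\,ds$, and define $c$ on $[0,Y_0]$ by $c(Y_t)=e^{-rt}$ and $c(0)=0$. Then $c'(Y_t)=r/x_t$, so $c$ is strictly increasing, convex and piecewise linear. Conversely, any such function with $c(0)=0$ and $c(Y_0)=1$ defines a demand path of class D. The last condition can be ignored, because dividing $c$ and all $D_n$ by $c(Y_0)$ only rescales the payoffs.

In class G, let $Y_t=(r-\mu)/x_t$ and $c(y)=y^2$, and take expectations under the measure $\tilde P$ of Appendix \ref{app:measure}. In both classes the state cannot skip a grid point, and it almost surely reaches every grid point below its current value. A higher state corresponds to an earlier date or to lower demand.

Let $y_m$ be the state at the $m$-th entry, with $y_m=0$ if there is none. Up to a positive factor that does not affect decisions, firm $i$'s payoff from being the $k$-th entrant is the expectation of
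\begin{equation}\label{payoff}
\sum_{m\geq k}D^i_m(y_m-y_{m+1})-I^ic(y_k)=\sum_{m\geq k}\bigl(f^i_m(y_m)-f^i_m(y_{m+1})\bigr),
\end{equation}
where $f^i_m(y):=D^i_my-I^ic(y)$. As further entry can only reduce revenue, a firm that enters in position $k$ or later obtains at most
\begin{equation}\label{Bk}
B_k:=\max_{i,y}f^i_k(y).
\end{equation}

An \emph{equilibrium} is a subgame perfect equilibrium in behavior strategies. Equilibria exist, in class D by backward induction and in class G by Appendix \ref{app:measure}. We say that a property holds \emph{robustly} if there is $H_0$ such that it holds almost surely in every equilibrium, for every polling rule and every $H\geq H_0$. Whenever a market is said to be computable in polynomial time, this includes $H_0$.

\section{Equilibrium characterization}\label{sec:eql}

\subsection{A single entry}

A race for one position resembles an auction in which the firms bid by accepting earlier dates \citep[cf.][]{KS87}. We need a version of this principle that tolerates errors in the continuation payoffs. Here and below, the second largest of several numbers is counted with multiplicity.

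\begin{lemma}\label{lem:stage}
Fix an equilibrium and a set $S$ of incumbents that leaves at least two outsiders. Let $p,s,\delta>0$, $\hat p\leq Y_0$ and $B,B'\geq0$. For each $i\notin S$, let $\beta_i\in[p+8\delta,\hat p-8\delta]$ and let $g_i$ be a function with $g_i(\beta_i)=0$. Assume the following for all $i\notin S$.
\begin{enumerate}
\item $g_i(y)-g_i(y')\geq s(y'-y)$ for all states $y'\geq y\geq p$.
\item Whenever $i$ makes the next entry at a state $y\geq p$, its continuation payoff is within $s\delta$ of $g_i(y)$, and that of any other outsider is at most $s\delta$.
\item At whichever state $i$ makes the next entry, these payoffs are at most $B$ and $B'$, respectively. Further, $g_i(p)>B/2+B'+2s\delta$.
\item The grid divides $[0,Y_0]$ into intervals of length at most $h\leq\delta$, and $g_i$ varies by at most $s\delta$ on any interval of length $h$ in $[p,Y_0]$.
\end{enumerate}
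Let $\beta$ be the second largest $\beta_i$. From any round with incumbents $S$ at a state $y\geq\hat p$, there is almost surely a next entry. It occurs at a state within $7\delta$ of $\beta$, and the entrant satisfies $\beta_i\geq\beta-8\delta$.
\end{lemma}

The number $\beta_i$ is approximately the state at which firm $i$ breaks even. Above $\beta$, at most one firm can afford to enter, and it prefers to wait. Below $\beta$, two firms want to enter, and they cannot both expect to win by waiting.

\subsection{A sequence of entries}

A firm's break-even state depends on when the following entry will occur. The next recursion describes that dependence. Let $K=N-1\geq1$, and take \emph{handicaps} $0\leq a_1\leq\dots\leq a_N$ and \emph{weights} $\kappa_1,\dots,\kappa_K>0$. Put $v(S)=0$ if $|S|=K$. If $|S|=k-1<K$, define the \emph{bids} and their second largest value by
\begin{equation}\label{auction}
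b_i(S)=-v(S\cup\{i\})-\kappa_ka_i\quad(i\notin S),\qquad v(S)=\text{second largest }b_i(S).
\end{equation}
The negative sign of $v(S\cup\{i\})$ is the accordion effect. The weight $\kappa_k$ measures how much efficiency matters in the race for position $k$. The revenue orders do not restrict these weights.

\begin{proposition}\label{prop:sim}
Given rational handicaps, weights and $\eta\in(0,1]$, one can compute in polynomial time a market of either class and numbers $\bar y_k,\omega_k>0$ for which the following holds robustly. Exactly $K$ firms enter, at distinct dates. If $i$ is the $k$-th entrant and $S$ the set of its predecessors, then
\[
|y_k-\bar y_k-\omega_kv(S)|\leq\eta\omega_k\qquad\text{and}\qquad b_i(S)\geq v(S)-\eta.
\]
Firms with equal handicaps are identical, and a greater handicap makes a firm strictly less efficient. In class D, $I^i=1+\zeta a_i\leq1+\eta$ for some $\zeta>0$. There, $\zeta$ and all other data can be kept fixed while the handicaps vary below a given bound.
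\end{proposition}

In these markets each entry reduces the profit coefficients sharply. An entrant therefore cares mainly about the time until the next entry, and rents from later positions hardly affect its bid. If the weights decrease, then \eqref{auction} has a simple solution that respects the ranking.

\begin{lemma}\label{lem:sorted}
Suppose $\kappa_k\geq\dots\geq\kappa_K$ and $|S|=k-1$. Let $R_k\leq\dots\leq R_N$ be the handicaps of the outsiders. Then their bids are nonincreasing in their handicaps, and
\begin{equation}\label{alt}
v(S)=\sum_{m=k}^K(-1)^{m-k+1}\kappa_mR_{m+1}.
\end{equation}
\end{lemma}

A small early weight can overturn the ranking. Take $a=(0,0,0,1,1)$ and $\kappa=(1,2,2,1)$. By \eqref{alt}, $v(\{i\})=1$ if $a_i=0$, and $v(\{i\})=-1$ if $a_i=1$. The efficient firms thus bid $-1$ for the first position and the inefficient ones bid $0$, so an inefficient firm enters first. It leaves three efficient firms outside, which advances the third entry and thereby delays the second.

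\subsection{Markets that play a zero-sum game}\label{subsec:flip}

The example can be extended to the following \emph{flipping games}. A position is a vector $z\in\{0,1\}^J$, with score $X(z)=\sum_jw_jz_j$ for given positive integers $w_1,\dots,w_J$. Starting from a given position $z^0$, two players alternate for a total of $L$ moves. Move $k$ has a given \emph{limit} $j_k\in\{0,\dots,J\}$. It consists of choosing $q\in\{0,\dots,j_k\}$ and flipping $z_1,\dots,z_q$. The player who moves last maximizes the final score, and the other player minimizes it. Let $\val$ denote the final score under optimal play.

\begin{proposition}\label{prop:flip}
Given a flipping game and a rational $\eta\in(0,1/10]$, one can compute in polynomial time a market of either class, and numbers $\bar y$ and $\omega>0$, as follows. There are at most $(J+1)(L+2)$ firms. They form groups $0,\dots,J$ of identical firms, in strictly decreasing order of efficiency. Robustly, the first $L$ entries occur at distinct dates, the group numbers of these entrants form an optimal play of the flipping game, and
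\[
|y_1-\bar y-(-1)^{L-1}\omega\val|\leq2\eta\omega.
\]
\end{proposition}

The bit $z_j$ records the parity of the number of entrants from groups $j,\dots,J$, so an entrant from group $q$ flips $z_1,\dots,z_q$. After $L$ entries, the alternating sum \eqref{alt} converts these parities into the score. The limits are enforced by the first $L$ weights, which make the handicaps of groups $0,\dots,j_k$ negligible at the $k$-th entry and all others prohibitive.

\section{Applications}\label{sec:app}

\subsection{The order of entry}

\begin{theorem}\label{thm:order}
Let $(j_1,\dots,j_n)$ be any permutation of $(1,\dots,n)$. In either class there is a market with at most $(n+1)(n+2)$ firms, forming groups $0,\dots,n$ in strictly decreasing order of efficiency, such that robustly the first $n$ entries occur at distinct dates and the $k$-th entrant belongs to group $j_k$ for $k=1,\dots,n$. In class D, the ratio $I^N/I^1$ can be arbitrarily close to $1$.
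\end{theorem}

Without further information about the market, the observed order of the first $n$ entrants thus excludes no strict ranking of their efficiency. It may, for instance, be exactly the reverse of that ranking. This is not due to a coordination failure or to tie-breaking, because all equilibria and polling rules give the same sequence of groups.

\subsection{The complexity of the first investment}

Recall that PSPACE is the class of decision problems that can be solved with polynomial memory. It contains NP.

\begin{theorem}\label{thm:hard}
In either class, the following problems are PSPACE-hard, even for markets in which the answer holds robustly.
\begin{enumerate}
\item Given a market and an integer $q$, is the first entrant one of the firms $1,\dots,q$?
\item Given a market and a number $y$, is $y_1>y$?
\end{enumerate}
In class D, if $H$ is part of the input, the firms are polled in the order of their indices and indifferent firms decline, then both problems are PSPACE-complete.
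\end{theorem}

Problem (ii) asks whether the first investment occurs before a given date in class D, and below a given level of demand in class G.

In class D, a monopolist's stopping problem with a deadline is solved by comparing the initial date, the deadline and the jump dates of demand. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time procedure can therefore reduce the entry game to such problems, even if it chooses each problem in view of the previous solutions. Unless $\mathrm{NP}=\mathrm{PSPACE}$, the identity of the first entrant does not in general have a proof that can be verified in polynomial time, either. The difficulty also persists if only a rough estimate of the date is wanted.

\begin{theorem}\label{thm:gap}
Consider class D with pure strategies and deterministic polling rules, and fix any rational $\varepsilon\in(0,1)$. Given a market and $H_0$, it is PSPACE-hard to distinguish between the following cases, each of which refers to all such equilibria and polling rules and to all $H\geq H_0$: some firm enters at time $0$, or no firm enters while $e^{-rt}>\varepsilon$.
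\end{theorem}

\subsection{Comparative statics}

In the duopoly of \cite{PK06}, a higher cost of the weaker firm shrinks the preemption region \citep[Section 4.1.4]{Steg16}. The next result shows how far such monotonicity can fail with more firms. It needs no assumption about complexity classes.

\begin{theorem}\label{thm:osc}
For every $n\geq1$ there are a market of class D with at most $(n+3)(2n+5)$ firms, a group of these firms, a date $t^*$ and equally spaced cost levels $I_0<I_1<\dots<I_{2^{n+1}-2}$ with the following properties. All other firms have costs below $I_0$. If the firms of the group have cost $I_\theta$, then robustly the first entry occurs after $t^*$ for even $\theta$ and before $t^*$ for odd $\theta$.
\end{theorem}

A description of the first investment date by monotone pieces thus needs $2^{\Omega(\sqrt N)}$ pieces in the worst case, even along this single parameter.

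\section{Conclusion}\label{sec:conc}

With two firms, the identity of the follower is settled by the first investment, and its reaction is a one-firm problem. With many firms, each entrant also determines who takes part in the remaining races. The revenue orders do not control that effect, and it suffices to encode any problem in PSPACE.

The lower bounds concern a growing number of firms and finely tuned parameters. They do not exclude tractable solutions for few firms, few cost levels or narrower specifications. In particular, they do not cover a geometric Brownian motion combined with firms that differ only in their sunk costs. The complexity of that case is left open. Lemma \ref{lem:sorted} suggests what a useful additional assumption should achieve: efficiency should matter at least as much in early races as in later ones.

\appendix

\section{Technical results}\label{app:tech}

\subsection{The change of measure in class G}\label{app:measure}

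We use the device of \cite{BL97}. As $2\mu+\sigma^2=r$, the process $Z_t=e^{-rt}Y_t^{-2}$ is a martingale. Let $\tilde P$ be the law with density process $Z_t/Z_0$, under which demand has growth rate $\mu+2\sigma^2$. Strategies and polling rules are unchanged. On $\{\tau<\infty\}$, for any stopping time $\tau$,
\[
E\Bigl[\int_\tau^\infty e^{-rs}x_s\,ds\Bigm|\mathcal F_\tau\Bigr]=Z_\tau Y_\tau\qquad\text{and}\qquad e^{-r\tau}=Z_\tau c(Y_\tau).
\]
Applied at the entry times, these identities show that an outsider's payoff at a date $t$ is $Z_t$ times the conditional $\tilde P$-expectation of \eqref{payoff}, with zero in place of \eqref{payoff} if it never enters.

The drift of $\log x_t$ is zero under the original measure and positive under $\tilde P$. The time at which $Y$ first falls to a given positive level is therefore finite under both measures, and they are equivalent up to that time. In our constructions the first $K$ entries occur before such a time, and an $N$-th entry always yields a loss. Hence our almost sure statements hold under both measures.

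For existence, note that \eqref{payoff} depends on demand only through the grid points visited. These form a random walk, so the game has perfect information and finite branching. If $t_n$ is the $n$-th decision date, then play after $t_n$ changes expected payoffs by at most a constant times $\tilde E[Y_{t_n}+Y_{t_n}^2]$, which tends to $0$. As in \cite{FL83}, any pointwise limit point of equilibria of the finite truncations is thus an equilibrium. By the strong Markov property, conditioning on the full demand path offers no better deviation.

\subsection{Subset sums in flipping games}\label{app:sum}

Take $J\geq3$, positive integers $w_2,\dots,w_{J-1}$ with sum $W_0$, and an integer $\theta\geq0$. Assign each of the bits $z_{J-1},\dots,z_2$ to the maximizer or the minimizer. Let $d$ be the value of the game in which the bits are chosen in this order by their owners and the score is $|\Sigma-\theta|$, where $\Sigma=\sum_{j=2}^{J-1}w_jz_j$.

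Define a flipping game $\Gamma_\theta$ by $w_1=3W_0$, $w_J=2W_0+2\theta$ and $z^0=0$, and assign $z_1$ to the minimizer. For each $j=J-1,\dots,1$ in turn there is a move by the maximizer and then one by the minimizer. The owner of $z_j$ has limit $j$ and the other player has limit $0$. Finally the maximizer has a move with limit $J$. Thus $L=2J-1$.

\begin{lemma}\label{lem:sum}
The value of $\Gamma_\theta$ is $3W_0+\theta+d$, and optimal play sets $z_{J-1}$ optimally for the game defining $d$. If the moves of $\Gamma_\theta$ are preceded by a move of the minimizer with limit $J$, then the value is $3W_0+\theta+d$ from every initial position.
\end{lemma}

\begin{proof}
A player with limit $j$ can give $z_j$ either value, and that bit is not changed again before the last move. The effect on lower bits is irrelevant, because they are set later. It therefore suffices to show that the best score $\varphi(z)$ attainable by the last move satisfies $\varphi(z)\geq3W_0+\theta+|\Sigma-\theta|$, with equality if $(z_1,z_J)=(1,0)$.

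If $(z_1,z_J)=(1,0)$, then the moves $q=0$ and $q=J$ yield $3W_0+\theta\pm(\Sigma-\theta)$. Any other move loses $3W_0$ and gains at most $W_0$ relative to $q=0$. In the other three cases, one of the moves $q\in\{0,1,J\}$ makes $z_1=z_J=1$. It yields at least $5W_0+2\theta\geq3W_0+\theta+|\Sigma-\theta|$.
\end{proof}

\section{Proofs}\label{app:proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:stage}]
An outsider can secure zero by never entering. By (i) and (ii), it follows that
\begin{equation}\label{IR}
\text{firm $i$ accepts with positive probability at a state $y\geq p$ only if }y\leq\beta_i+\delta.
\end{equation}

Call a grid point \emph{closed} if every round at that state with incumbents $S$ leads to entry with probability $1$. We show by upward induction that all grid points $y\in[p,\beta-6\delta)$ are closed. Suppose that in some round at $y$ all firms decline with positive probability. Conditional on their all declining, one of the two firms with the largest $\beta_i$, say firm $i$, becomes the next entrant with probability at most $1/2$. The same bound holds immediately after $i$ itself has declined, because it can then be the next entrant only if the remaining firms in this round decline too. Declining must be optimal for $i$.

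If $y$ is the lowest grid point not below $p$, then declining yields at most $B/2+B'$, whereas accepting yields at least $g_i(p)-2s\delta$. This contradicts (iii). Otherwise the next lower grid point $y^-\geq p$ is closed, so the next entry occurs at a state not below $y^-$. Declining then yields at most
\[
\tfrac12\bigl(g_i(y^-)+s\delta\bigr)+s\delta\leq\tfrac12g_i(y)+2s\delta.
\]
Accepting yields at least $g_i(y)-s\delta$. This is strictly more, as $g_i(y)\geq s(\beta-y)>6s\delta$, which completes the induction.

There is thus a closed grid point in $[\beta-7\delta,\beta-6\delta)$. The state reaches it almost surely and cannot skip it, so entry occurs at a state not below $\beta-7\delta$. By \eqref{IR}, the entrant satisfies $\beta_i\geq\beta-8\delta$.

Finally, suppose that firm $i$ accepts with positive probability at some $y>\beta+4\delta$. Then $\beta_i>\beta$ by \eqref{IR}, so $\beta_j\leq\beta$ for all other outsiders $j$. Choose a grid point $y'\in(\beta+\delta,\beta+2\delta]$. If $i$ waits and accepts at the first visit to $y'$, then by \eqref{IR} no other firm enters before it. Its gain is at least $g_i(y')-g_i(y)-2s\delta>0$, a contradiction.
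\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sim}]
Multiplying the weights and dividing the handicaps by a common denominator of the weights, we may assume that all $\kappa_k$ are positive integers. Choose an integer $V\geq\max\{1,a_N\sum_k\kappa_k\}$. It bounds all $|v(S)|$, $|b_i(S)|$ and $\kappa_ka_i$. Put $\eta_k=400^{-k}\eta$ and $\alpha=\eta_{K+1}$.

For each class we specify below a market with $D^i_N=0$, and numbers $\bar y_k$, $\omega_k$, $s_k$ and $Y_0\geq p_0>\dots>p_K>0$, with $\bar y_{K+1}=0$. For $|S|=k-1$ let
\[
\beta_i(S)=\bar y_k+\omega_kb_i(S),\qquad\beta(S)=\bar y_k+\omega_kv(S),\qquad\delta_k=\eta_k\omega_k/8.
\]
We prove the following claim for $k=K,\dots,1$, which implies the proposition.

\smallskip\noindent\emph{Claim $k$. From any round with incumbents $S$, $|S|=k-1$, at a state not below $p_{k-1}$, almost surely $y_k\in(p_k,p_{k-1})$ and $|y_k-\beta(S)|\leq\eta_k\omega_k$, and the entrant satisfies $b_i(S)\geq v(S)-\eta_k$.}
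\smallskip

An $N$-th entry yields a loss, so $y_{K+1}=0=\beta(S)$ for $|S|=K$. Assume the claims for all indices greater than $k$. Claim $k$ follows from Lemma \ref{lem:stage} with $p=p_k$, $\hat p=p_{k-1}$, $s=s_k$, $\delta=\delta_k$, $B=B_k$, $B'=B_{k+1}$, $\beta_i=\beta_i(S)$ and
\[
g_i(y)=f^i_k(y)-f^i_k(\beta_i),
\]
once its hypotheses are verified. If $i$ enters at $y\geq p_k$, then the later claims apply in succession. By \eqref{payoff}, its payoff differs from $g_i(y)$ by the expectation of
\begin{equation}\label{error}
f^i_k(\beta_i)-f^i_k(y_{k+1})+\sum_{m>k}\bigl(f^i_m(y_m)-f^i_m(y_{m+1})\bigr).
\end{equation}
The payoff of any other outsider $j$ is the expectation of a tail of the last sum, with $j$ in place of $i$. For hypothesis (ii) it suffices to bound these expressions by $s_k\delta_k$ in absolute value.

\smallskip\noindent\emph{Class G.} Let $\rho=\alpha/(10V)$ and $Y_0=1$, and let all $\omega_k$ equal $\omega:=\rho^{K+1}/V$. For $k\leq K$ set
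\[
\bar y_k=\rho^k,\qquad D^i_k=\bar y_k+\bar y_{k+1}-\omega\kappa_ka_i,\qquad p_k=0.6\rho^k,\qquad s_k=0.1\rho^k.
\]
Both $D^i_k$ and $\beta_i$ lie within $\rho^{k+1}$ of $\rho^k$, and $\rho<10^{-6}$. Hence \eqref{orders} holds and $\beta_i\in[p_k+8\delta_k,p_{k-1}-8\delta_k]$. As $f^i_k(y)=D^i_ky-y^2$, hypothesis (i) holds. So does (iii), because
\[
g_i(p_k)=(\beta_i-p_k)(\beta_i+p_k-D^i_k)\geq0.23\rho^{2k},
\]
whereas $B_k\leq0.26\rho^{2k}$, $B_{k+1}\leq\rho^{2k+2}$ and $2s_k\delta_k\leq\rho^{2k+1}$.

By \eqref{auction}, $\beta_i+\beta(S\cup\{i\})=D^i_k$, so $f^i_k(\beta_i)=f^i_k(\beta(S\cup\{i\}))$. The first difference in \eqref{error} is therefore at most $2\rho^k\eta_{k+1}\omega$ in absolute value. For $m>k$ we have $|y_m-\bar y_m|\leq2\omega V$, and thus for every firm $j$
\[
|f^j_m(y_m)-f^j_m(y_{m+1})|=|y_m-y_{m+1}|\,|D^j_m-y_m-y_{m+1}|\leq10\rho^m\omega V.
\]
These bounds sum to at most $20\rho^{k+1}\omega V=2\rho^k\alpha\omega$. The total is at most $4\rho^k\eta_{k+1}\omega\leq s_k\delta_k$, which proves (ii).

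\smallskip\noindent\emph{Class D.} Let $\Lambda_k=20^k\kappa_k-1\geq19$. Starting from $\ell_K=1$, define for $k=K,\dots,1$
\[
p_k=\bar y_{k+1}+\ell_k,\qquad\bar y_k=p_k+\Lambda_k\ell_k,\qquad\ell_{k-1}=20\Lambda_k\ell_k,
\]
and let $Y_0=p_0=\bar y_1+\ell_0$. Then $p_{k-1}-p_k=21\Lambda_k\ell_k$, and $\bar y_{k+1}\leq\ell_k/10$ by backward induction. Set
\[
\zeta=\frac{\alpha}{20^KV^2},\qquad\rho=\frac{\alpha\zeta}{8p_0},\qquad\omega_{k+1}=20^k\ell_k\zeta\quad(0\leq k\leq K).
\]
For $1\leq k\leq K$ these numbers satisfy
\begin{equation}\label{scales}
\omega_k=\Lambda_k\omega_{k+1},\qquad\kappa_k\omega_{k+1}=\zeta(\Lambda_k+1)\ell_k,\qquad\zeta\leq\omega_{k+1}\leq\alpha\ell_k/V.
\end{equation}
Let $I^i=1+\zeta a_i$, and for $k\leq K$ let $D_k=\rho^k$ and $s_k=\rho^k/\Lambda_k$. Let $c$ have slope $\rho^{K+1}$ on $[0,p_K]$ and slope $\rho^k(1+1/\Lambda_k)$ on $[p_k,p_{k-1}]$. This function is convex, so it defines a market of class D.

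Hypothesis (i) follows from convexity and $I^i\geq1$. Write $b_i=b_i(S)$ and $u=\ell_k+\omega_{k+1}b_i$. By \eqref{scales}, $\beta_i=p_k+\Lambda_ku$, $|u-\ell_k|\leq\alpha\ell_k$ and $8\delta_k\leq\alpha\Lambda_k\ell_k$. Thus $\beta_i$ lies in the required interval. Further, $g_i(p_k)\geq(1-\alpha)\rho^k\ell_k$ and $B_k\leq\rho^kp_k\leq1.1\rho^k\ell_k$. Both $B_{k+1}\leq\rho^{k+1}p_0$ and $s_k\delta_k$ are at most $\alpha\rho^k\ell_k$. This proves (iii).

For (ii), write $y_{k+1}=\beta(S\cup\{i\})+\Delta$, where $|\Delta|\leq\eta_{k+1}\omega_{k+1}$. By \eqref{auction},
\[
\beta_i-y_{k+1}=(\Lambda_k+1)u+\omega_{k+1}\kappa_ka_i-\Delta,
\]
and $c(\beta_i)-c(p_k)=\rho^k(\Lambda_k+1)u$. With \eqref{scales} this gives
\[
f^i_k(\beta_i)-f^i_k(y_{k+1})=-\rho^k\bigl(\Delta+\zeta a_i(\Lambda_k+1)b_i\,\omega_{k+1}\bigr)-I^i\bigl(c(p_k)-c(y_{k+1})\bigr).
\]
Here $|\zeta a_i(\Lambda_k+1)b_i|\leq\zeta20^KV^2=\alpha$. As $c(p_k)\leq2\rho^{k+1}p_0$ and $I^i\leq2$, the last term is bounded in absolute value by
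\begin{equation}\label{tail}
4\rho^{k+1}p_0=\rho^k\alpha\zeta/2\leq\rho^k\alpha\omega_{k+1}/2.
\end{equation}
The same bound holds for the sum in \eqref{error} and all its tails, for any firm. Indeed, each is the difference between a revenue in $[0,\rho^{k+1}p_0]$ and a cost in $[0,2c(p_k)]$. The total is at most $\rho^k\omega_{k+1}(\eta_{k+1}+2\alpha)\leq s_k\delta_k$, which proves (ii).

\smallskip
In both classes all $f^i_k$ have Lipschitz constant at most $3$ on $[0,Y_0]$, so (iv) holds if the mesh is at most $h=\min_ks_k\delta_k/3$. The mesh is at most $1/H$ in class G and $c(Y_0)/(\rho^{K+1}H)$ in class D, which determines $H_0$. All numbers above have polynomially many digits and are computable in polynomial time. In class D, all data except the $I^i$ depend on the handicaps only through $V$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:sorted}]
Formula \eqref{alt} is trivial for $k=K+1$. Assume it for $k+1$. Removing $R_q$ or $R_{q+1}$ leaves two sorted lists that differ in at most one position, by $R_{q+1}-R_q$. Their values therefore differ by at most $\kappa_k(R_{q+1}-R_q)$, so the bids are nonincreasing. The second largest bid is that of the firm with handicap $R_{k+1}$. Its removal leaves $R_k,R_{k+2},\dots,R_N$, with value $\sum_{m=k+1}^K(-1)^{m-k}\kappa_mR_{m+1}$. Now \eqref{auction} gives \eqref{alt}.
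\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:flip}]
For later use we include a parameter $\lambda\in[1,2]$ such that $\lambda w_J$ is an integer, and let $X$ be the score with $\lambda w_J$ in place of $w_J$. The proposition is the case $\lambda=1$.

Let $W=\sum_jw_j$ and choose an integer $M\geq3L/\eta+2W+1$. Put $\gamma_j=M^{2j}$ for $j<J$ and $\gamma_J=\lambda M^{2J}$. Group $q$ has handicap $A_q=\gamma_1+\dots+\gamma_q$, with $A_0=0$. Let $N_j$ be the number of firms in groups $0,\dots,j-1$. Give each group $L+1$ or $L+2$ members, in such a way that $N_j-L\equiv z^0_j\pmod2$ for $j=1,\dots,J$.

For $k\leq L$ let $\kappa_k=M^{-2j_k-1}$. For $L<m\leq K$ let $\kappa_m=w_jM^{-2j}$, where $j$ is the largest index with $N_j\leq m$, or $j=1$ if $m<N_1$. Then halve $\kappa_K$. The weights $\kappa_{L+1},\dots,\kappa_K$ are nonincreasing, because $M^2\geq W$.

For a set $S$ of firms, let $n_j$ be the number of its members in groups $j,\dots,J$, and let $z_j(S)=(z^0_j+n_j)\bmod2$. Adding a firm of group $q$ to $S$ flips the first $q$ bits of $z(S)$.

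First let $|S|=L$. There are $N_j+n_j-L$ outsiders in groups below $j$. In the notation of Lemma \ref{lem:sorted}, $R_{m+1}$ is therefore the sum of those $\gamma_j$ with $m\geq N_j+n_j$. Hence
\[
v(S)=\sum_{j=1}^J\gamma_jT(N_j+n_j),\qquad\text{where }T(\nu):=\sum_{m=\nu}^K(-1)^{m-L}\kappa_m.
\]
We have $\kappa_m=w_jM^{-2j}$ for $N_j\leq m<N_j+L$. For $N_j\leq\nu\leq N_j+L$, it follows that $T(\nu)$ equals a constant $T_j$ if $\nu-L$ is even, and $T_j-w_jM^{-2j}$ if it is odd. Because $\kappa_K$ was halved, $T_J=w_JM^{-2J}/2$. Thus
\begin{equation}\label{readout}
v(S)=C-X(z(S)),\qquad C=C_0+\lambda w_J/2,
\end{equation}
where $C_0=\sum_{j<J}\gamma_jT_j$ does not depend on $\lambda$.

Next let $z^{(q)}$ denote $z$ with its first $q$ bits flipped. Define $u_{L+1}=-X$ and $u_k(z)=\max_{q\leq j_k}\bigl(-u_{k+1}(z^{(q)})\bigr)$. Then $(-1)^{L-k}u_k(z)$ is the value of the flipping game before move $k$, and the maximizing $q$ are the optimal moves. We claim that for $|S|=k-1\leq L$,
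\begin{equation}\label{minimax}
\bigl|v(S)-(-1)^{L+1-k}C-u_k(z(S))\bigr|\leq3(L+1-k)/M\leq\eta.
\end{equation}
For $k=L+1$ this is \eqref{readout}. Assume it for $k+1$. A firm of group $q$ then bids within $3(L-k)/M$ of
\[
(-1)^{L+1-k}C-u_{k+1}\bigl(z(S)^{(q)}\bigr)-\kappa_kA_q.
\]
If $q\leq j_k$, then $0\leq\kappa_kA_q\leq3/M$. If $q>j_k$, then $\kappa_kA_q\geq M$. As $u_{k+1}$ varies by at most $2W$, a bid of the second kind is more than $1$ below every bid of the first kind. Each group still has two outsiders, so $v(S)$ is also the \emph{largest} bid. This proves \eqref{minimax}.

It also follows that a firm with $b_i(S)\geq v(S)-\eta$ belongs to a group $q\leq j_k$ such that the move $q$ is within $3\eta<1$ of being optimal. Scores are integers, so that move is optimal. Now apply Proposition \ref{prop:sim}, and set $\omega=\omega_1$ and $\bar y=\bar y_1+(-1)^L\omega_1C$.
\end{proof}

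\begin{proof}[\bf Proof of Theorem \ref{thm:order}]
Consider the flipping game with $J=L=n$, limits $j_1,\dots,j_n$ and $w_j=2^j$. Let $z^*_j=1$ if the move with limit $j$ belongs to the maximizer, and $z^*_j=0$ otherwise. Choose $z^0_j\equiv z^*_j+n-j+1\pmod2$. Call a move \emph{full} if $q$ equals its limit.

We show the following for $j=n+1,n,\dots,1$: after any history in which all moves with limits at least $j$ were full, all remaining such moves are full under optimal play. This is vacuous for $j=n+1$. Assume it for $j+1$, and consider the move with limit $j$, if it is still to come. When it is reached, the earlier moves with higher limits have been full. Whichever $q$ is chosen, the later ones will be full under optimal play. The final bits above $j$ thus do not depend on $q$, and $z_j$ is flipped exactly $n-j$ times by other moves. Its final value is $z^*_j$ if and only if $q=j$. As $w_j>\sum_{l<j}w_l$, only $q=j$ is optimal.

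For $j=1$ we obtain that $(j_1,\dots,j_n)$ is the only optimal play. Proposition \ref{prop:flip} gives the market, and $I^N/I^1\leq1+\eta$ in class D by Proposition \ref{prop:sim}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:hard}]
It is PSPACE-complete to decide whether a quantified Boolean formula $\Phi$ is true \citep{SM73}. By adding innermost existential variables, $\Phi$ can be put in prenex form with a 3-CNF matrix. The standard reduction from 3-SAT to subset sum \citep[Section 34.5.5]{CLRS09} produces a positive integer for each variable, some auxiliary positive integers and a target $\theta$. An assignment satisfies the matrix if and only if the integers of its true variables, together with some subset of the auxiliary integers, sum to $\theta$.

Use these integers in Appendix \ref{app:sum}, in the order of quantification and with the auxiliary ones last. Give the universal variables to the maximizer and all other bits to the minimizer. Then $d=0$ if $\Phi$ is true and $d\geq1$ otherwise. Apply Proposition \ref{prop:flip} to $\Gamma_\theta$ with $\eta=1/10$. As $L$ is odd, Lemma \ref{lem:sum} shows that robustly
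\[
y_1>\bar y+\omega\bigl(3W_0+\theta+\tfrac12\bigr)\quad\Longleftrightarrow\quad\Phi\text{ is false}.
\]
PSPACE is closed under complements, so (ii) is PSPACE-hard.

For (i), apply the same construction to $\forall\xi\,[(\xi\wedge\neg\Phi)\vee(\neg\xi\wedge\Phi)]$, put in prenex form with $\xi$ outermost. The maximizer achieves a positive distance from the target if and only if it gives $\xi$, that is $z_{J-1}$, the truth value of $\Phi$. The first move has limit $J-1$, and $z^0_{J-1}=0$. Robustly, the first entrant thus belongs to group $J-1$ if $\Phi$ is true, and it is one of the firms $1,\dots,N_{J-1}$ otherwise.

For membership in PSPACE, the stated rules select a single equilibrium by backward induction. Its outcome from the beginning of a round depends only on the date and the set $S$ of incumbents. To compute that outcome, run backward through the remaining dates, and through the outsiders at each date, storing only the current vector of future entry dates and the order of entry. For each decision of a firm $i$, obtain the outcome after acceptance by a recursive call for $S\cup\{i\}$. Store it if $i$ strictly prefers it. The recursion has depth at most $N$, and each level needs polynomial memory.
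\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:gap}]
Construct $\Gamma_\theta$ from $\Phi$ as for problem (ii). Precede it by a move of the maximizer with limit $0$ and a move of the minimizer with limit $J$, so $L$ is still odd. Take the market of class D from the proofs of Propositions \ref{prop:flip} and \ref{prop:sim}, with $\eta=\varepsilon/22$ and $V\geq W+1$. By Lemma \ref{lem:sum} and \eqref{minimax}, for \emph{every} firm $i$ the number $v(\{i\})$ is within $\eta$ of $C-3W_0-\theta-d$, and it is the largest bid for the second position. Put
\[
\hat p=\bar y_2+\omega_2(C-3W_0-\theta+2\eta).
\]
Then $(\hat p-\beta(\{i\}))/\omega_2\in[d+\eta,d+3\eta]$. As $d\leq W$, \eqref{scales} gives $p_2<\hat p<\hat p+\omega_2/4<p_1$.

Now change the demand path. Keep $c$ on $[0,\hat p]$, let $Y_0=\hat p+\omega_2/4$, and give $c$ the slope $2\rho$ on $[\hat p,Y_0]$. The function remains convex. The proofs of Claims $2,\dots,K$ are unaffected, with $\hat p$ in place of $p_1$. After a first entry at any state $y\geq\hat p$, therefore, $(\hat p-y_2)/\omega_2\in[d,d+4\eta]$.

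Write $y=\hat p+\psi\omega_2$, where $0\leq\psi\leq1/4$. By \eqref{payoff} and \eqref{tail}, the first entrant's payoff is within $\rho\eta\omega_2$ of $\rho(y-y_2)-2\rho I^i(y-\hat p)$. As $1\leq I^i\leq2$, it lies between
\[
\rho\omega_2(d-3\psi-\eta)\qquad\text{and}\qquad\rho\omega_2(d-\psi+5\eta).
\]
A firm that is not the first entrant obtains at most $B_2\leq\rho\eta\omega_2$.

If $\Phi$ is false, then $d\geq1$, and entering first at time $0$ yields more than $\rho\eta\omega_2$. With pure strategies and deterministic polling, the path of play is deterministic. If nobody entered at time $0$, any firm other than the eventual first entrant would gain by accepting at that time. Hence some firm enters at time $0$.

If $\Phi$ is true, then $d=0$, and entering first with $\psi>5\eta$ yields a loss. As $c(\hat p)\leq\rho\eta\omega_2$, the discount factor at any entry is at most
\[
\frac{c(\hat p+5\eta\omega_2)}{c(Y_0)}\leq\frac{11\rho\eta\omega_2}{\rho\omega_2/2}=\varepsilon.\qedhere
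\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:osc}]
In Appendix \ref{app:sum}, take $J=n+2$ and the integers $2,4,\dots,2^n$, all assigned to the minimizer. Then $W_0=2^{n+1}-2$, and $d=\theta\bmod2$ for $0\leq\theta\leq W_0$. Apply the proof of Proposition \ref{prop:flip} to $\Gamma_0$ with $\eta=1/10$ and $\lambda=1+\theta/W_0$. This replaces $w_J=2W_0$ by $2W_0+2\theta$, so the game played is $\Gamma_\theta$. As $L=2n+3$, there are at most $(n+3)(2n+5)$ firms.

Only the handicap of group $J$ depends on $\theta$, and it is an increasing affine function of $\theta$. By the last statement of Proposition \ref{prop:sim}, the markets can be chosen to differ only in the cost $I_\theta$ of that group, with the same $\bar y_1$ and $\omega_1$. By \eqref{readout}, $C=C_0+W_0+\theta$, and by Lemma \ref{lem:sum}, $\val=3W_0+\theta+d$. Robustly, therefore,
\[
\bigl|y_1-\bar y_1-\omega_1\bigl(2W_0-C_0+(\theta\bmod2)\bigr)\bigr|\leq\omega_1/5.
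\]
Let $t^*$ be the date at which the state equals $\bar y_1+\omega_1(2W_0-C_0+1/2)$.
\end{proof}

\end{document}
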